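# A short proof of the convergence rates for density deconvolution in a two-level heteroscedastic model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meister, Stadtmüller and Wagner (2010) estimate a density from two samples that contain the same unknown noise at two known levels. Suppose that the target is centered, that its density and first $\beta$ derivatives have sufficiently fast Gaussian decay, and that the characteristic function of the noise is Lipschitz at the origin. Their Hermite series estimator then has mean integrated squared error $O((\log\log n/\log n)^\beta)$. We give a short, self-contained proof of this theorem, for the same estimator and a larger range of tuning constants. The instability of the inversion is controlled by a single application of Cauchy's estimate. We also shorten the proof of their lower bound for the model with one error term per observation.

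**AMS subject classification:** Primary 62G07.

**Keywords and phrases:** Cauchy's estimate, deconvolution, Hermite polynomials, unknown error density.

## 1. Introduction and model

Density deconvolution is the recovery of a density from observations that carry additive noise. The classical theory, as in Fan (1991), takes the noise distribution as known. Meister (2007) showed that a compactly supported target can be recovered when the characteristic function of the noise is known only near zero. His method extends an estimated Fourier transform by a polynomial. Gassiat et al. (2022) use such an extension for multivariate signals with unknown noise.

Meister, Stadtmüller and Wagner (2010), henceforth MSW, obtain the missing information from a second noise level. Their data are

$$
Y_j=X_j+\varepsilon_j,\qquad Y_j'=X_j'+\sigma\sum_{k=1}^m\varepsilon'_{j,k},\qquad j=1,\dots,n. \tag{1.1}
$$

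The variables on the right are independent. The signals $X_j,X_j'$ share an unknown density $f_X$, and the errors share an unknown density $f_\varepsilon$. The integer $m\ge1$ and the scale $\sigma\in(0,1)\cap(0,1/m]$ are known. The main theorem of MSW bounds the risk of an explicit Hermite series estimator over the classes recalled in Section 2. We know of no proof of it other than the original one.

The laborious part of that proof measures how much the estimator amplifies an error in the characteristic function. MSW write the series coefficients as double Fourier integrals and apply Plancherel's identity. They then bound the Hermite polynomials on two ranges by means of their recursion, pass to Sobolev norms of a smoothing kernel, and estimate those norms by binomial sums.

None of these steps is needed. The weight functions that define the coefficients are the successive derivatives at zero of one explicit entire function, so Cauchy's estimate bounds them all at once, and more sharply. Two smaller changes shorten the rest. The noise-free estimator is an orthogonal projection, so its smoothing bias requires no termwise estimates. Also, the identifying equation is used in cross-multiplied form, which removes the logarithms and the expansion of quotients.

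Several ingredients are retained from MSW: the estimator, the telescoping identity, the termwise comparison of empirical products, and the bound on the Hermite tail by integration by parts. A related telescoping product appears in Belomestny (2003). Applying Cauchy's estimate to a generating function is a classical way of bounding the Hermite polynomials themselves; here it is applied to the weight functions. Our proof of the lower bound follows the strategy of MSW with a simpler pair of hypotheses.

Section 2 defines the classes and the estimator. Section 3 states the results, and Section 4 proves them.

## 2. Methodology

Write $f^{ft}(t)=\int e^{itx}f(x)\,dx$. Fix an integer $\beta\ge1$ and constants $C_1,T_0,T_1>0$ and $C_2>1/4$. The target class $\mathcal F$ consists of the $\beta$ times continuously differentiable densities with mean zero and

$$
|f_X^{(j)}(x)|\le C_1e^{-C_2x^2},\qquad x\in\mathbb R,\quad j=0,\dots,\beta. \tag{2.1}
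$$

The error class $\mathcal G$ consists of the densities with $|f_\varepsilon^{ft}(t)-1|\le T_1|t|$ for $|t|\le T_0$.

The estimator depends on positive integers $K,\bar K$, a bandwidth $b>0$ and a ridge parameter $\rho\in(0,1)$. Let $\Psi,\tilde\Psi$ be the characteristic functions of $Y_1,Y_1'$, and let $\hat\Psi,\hat{\tilde\Psi}$ be their empirical versions. With $N=\bar K+1$, put

$$
\hat U(t)=\prod_{k=0}^{N-1}\hat{\tilde\Psi}(\sigma^kt)^{m^k},\qquad
\hat V(t)=\prod_{k=1}^{N}\hat\Psi(\sigma^kt)^{m^k}. \tag{2.2}
$$

The function $f_X^{ft}$ is estimated by

$$
\hat\Psi_X=R(\hat U,\hat V),\qquad R(u,v)=\frac{u\bar v}{\max\{|v|^2,\rho\}}.
$$

Next, consider the polynomial

$$
p(z)=\frac{(1-z^2/b^2)^{K+2}}{b\int_{-1}^1(1-y^2)^{K+2}\,dy}
$$

and the kernel $q=p\,1_{[-b,b]}$, which is a symmetric probability density with $K+1$ continuous derivatives. For $l\le K$, the $l$th moment of $X_1$ is estimated by $\hat D_l=i^l\int q^{(l)}\hat\Psi_X$.

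Let $g$ be the standard normal density, and define the Hermite polynomials by

$$
H_k(x)=\sum_{l=0}^k a_{k,l}x^l=\frac{d^k}{dz^k}\Big[e^{-z^2/2}e^{xz}\Big]_{z=0}. \tag{2.3}
$$

We need two standard facts about them (Szegő, 1975, Sections 5.5 and 5.7). First, $H_{k+1}'=(k+1)H_k$. Second, the functions $e_k=H_kg/\sqrt{k!}$, $k\ge0$, form an orthonormal basis of the Hilbert space with norm $\|h\|^2=\int|h|^2/g$. Since $g\le1$, this norm dominates the $L_2(\mathbb R)$-norm $\|\cdot\|_2$.

The density estimator is the series $\sum_{k\le K}\langle f_X,e_k\rangle e_k$ with the moments replaced by their estimates. Explicitly,

$$
\hat f_X=A\hat\Psi_X,\qquad
AF=\sum_{k=0}^K\frac{e_k}{\sqrt{k!}}\int_{-b}^bL_k(t)F(t)\,dt,\qquad
L_k=\sum_{l=0}^ka_{k,l}\,i^lq^{(l)}. \tag{2.4}
$$

This is estimator (2.9) of MSW. Their kernel $\varphi_K$ satisfies $q=b^{-1}\varphi_K(\cdot/b)$, and their matrix $\mathbf W$ expands the monomials in Hermite polynomials. Thus $\mathbf W^{-1}=(a_{k,l})$, and their coefficient $\mathbf e_k^T\mathbf W^{-1}\hat{\mathbf d}$ equals $\sum_la_{k,l}\hat D_l=\int L_k\hat\Psi_X$.

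## 3. Asymptotic properties

### 3.1. Convergence rates – upper bounds

**Theorem 3.1.** *In model (1.1), fix $\rho\in(0,1)$ and take*

$$
\bar K=C_{\bar K}\log n,\qquad K=C_K\frac{\log n}{\log\log n},\qquad b=(C_b\log n)^{-\gamma},
$$

*with $\bar K$ and $K$ rounded to integers in either direction. Assume that $C_{\bar K},C_K,C_b>0$ and*

$$
\gamma>1,\qquad \gamma\ge\beta/4,\qquad
\big(\gamma+\tfrac12\big)C_K<\min\big\{C_{\bar K}\log(1/\sigma),\ \tfrac12-C_{\bar K}\log m\big\}. \tag{3.1}
$$

*Then the estimator (2.4) obeys*

$$
\sup_{f_X\in\mathcal F,\,f_\varepsilon\in\mathcal G}E\|\hat f_X-f_X\|_2^2=O\big((\log n)^{-\beta}(\log\log n)^\beta\big).
$$

Theorem 3.1 of MSW requires $\gamma>\max\{1,(1+\beta)/4\}$, and it requires the last inequality in (3.1) with $\gamma+1$ in place of $\gamma+\frac12$. Every choice of parameters allowed there is therefore allowed here.

### 3.2. Convergence rates – lower bounds

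For $m=1$, MSW also show that a logarithmic rate is unavoidable even when the Fourier transform of the error decays at most polynomially. Let $\mathcal G'$ be the set of $f_\varepsilon\in\mathcal G$ with $|f_\varepsilon^{ft}(t)|\ge C(1+|t|^\alpha)^{-1}$ for all $t$.

**Theorem 3.2.** *Let $m=1$, $\alpha>0$ and $C\in(0,1)$, and let $C_1$ be sufficiently large in terms of $\beta$ and $C_2$. There is a constant $c_0>0$ such that, for all large $n$ and every estimator $\tilde f$ in model (1.1),*

$$
\sup_{f_X\in\mathcal F,\,f_\varepsilon\in\mathcal G'}E\|\tilde f-f_X\|_2^2\ge c_0(\log n)^{-\beta}.
$$

MSW state this for $\alpha>1/2$, sufficiently small $C_2$ and an unspecified fixed $C>0$. Some restriction on $C$ is necessary, since $\mathcal G'$ is empty for $C>1$.

## 4. Proofs

Throughout, const. denotes a positive constant that does not depend on $n$, $t$, $f_X$ or $f_\varepsilon$.

*Proof of Theorem 3.1.* Write $f=f_X$, and let $n$ be so large that $b\le\min\{1,T_0\}$. Since $A$ is linear,

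$$
\hat f_X-f=(Af^{ft}-f)+A(\hat\Psi_X-f^{ft}). \tag{4.1}
$$

We bound the bias $Af^{ft}-f$, the operator $A$ and the error $\hat\Psi_X-f^{ft}$ in turn.

*The bias.* Integration by parts gives $\int L_k(t)e^{itx}dt=H_k(x)q^{ft}(x)$. Integrating this against $f$ shows that $Af^{ft}=P(q^{ft}f)$, where $P$ is the orthogonal projection onto the span of $e_0,\dots,e_K$. As $q$ is a symmetric density on $[-b,b]$, we have $|q^{ft}(x)-1|\le b^2x^2$.

Another integration by parts gives $\langle f',e_{k+1}\rangle=-\sqrt{k+1}\,\langle f,e_k\rangle$. Repeating it, we get $|\langle f,e_k\rangle|\le K^{-\beta/2}|\langle f^{(\beta)},e_{k+\beta}\rangle|$ for $k>K$. Hence

$$
\|Af^{ft}-f\|\le\|(q^{ft}-1)f\|+\|Pf-f\|\le b^2\|x^2f\|+K^{-\beta/2}\|f^{(\beta)}\|. \tag{4.2}
$$

The last two norms are bounded over $\mathcal F$, by (2.1) and $C_2>1/4$.

*The operator.* For $|t|\le b$ and $k\le K$,

$$
L_k(t)=\frac{d^k}{dz^k}\Big[e^{-z^2/2}\,p(t+iz)\Big]_{z=0}.
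$$

Indeed, Leibniz's rule produces the same sum as in (2.3), with $i^lp^{(l)}(t)$ in place of $x^l$. On the circle $|z|=b$ we have $|e^{-z^2/2}|\le2$ and $|1-(t+iz)^2/b^2|\le5$. The integral that normalizes $p$ is at least $(3/4)^{K+2}$, as one sees from the range $|y|\le1/2$. Cauchy's estimate therefore gives $|L_k(t)|\le2\cdot7^{K+2}\,k!\,b^{-k-1}$. By the triangle inequality in (2.4),

$$
\|AF\|\le\frac{\Lambda}{2b}\int_{-b}^b|F(t)|\,dt,\qquad
\Lambda=4(K+1)7^{K+2}\Big(\frac{\sqrt K}{b}\Big)^K=n^{(\gamma+1/2)C_K+o(1)}. \tag{4.3}
$$

*The error of $\hat\Psi_X$.* Fix $|t|\le b$. Let $U,V$ be the products (2.2) formed with the true characteristic functions $\tilde\Psi(s)=f^{ft}(s)f_\varepsilon^{ft}(\sigma s)^m$ and $\Psi(s)=f^{ft}(s)f_\varepsilon^{ft}(s)$. Comparing factors yields

$$
Ur=f^{ft}(t)V,\qquad\text{where } r=f^{ft}(\sigma^Nt)^{m^N}. \tag{4.4}
$$

Since $f$ has mean zero, $|f^{ft}(s)-1|\le\text{const.}\,s^2$, and so $|\Psi(s)-1|\le\text{const.}\,|s|$ for $|s|\le b$. An empirical characteristic function has root mean squared error at most $n^{-1/2}$ at each point. We now use $m\sigma\le1$ and the inequality $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$, valid for numbers in the closed unit disc, to obtain

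$$
|r-1|\le\text{const.}\,\sigma^N,\qquad
|V-1|\le\text{const.}\,Nb,\qquad
E|\hat U-U|^2+E|\hat V-V|^2\le\frac{2N^2m^{2N}}{n}.
$$

Because $\gamma>1$, we have $Nb\to0$. So $|V|^2\ge\rho$ for large $n$, uniformly in $t$, $f$ and $f_\varepsilon$, and then (4.4) gives $f^{ft}(t)=R(Ur,V)$. On $\{|u|,|v|\le1\}$ the map $R$ is a product of bounded Lipschitz functions, so it is Lipschitz with a constant depending only on $\rho$. Consequently,

$$
|\hat\Psi_X(t)-f^{ft}(t)|\le\text{const.}\,\big(|\hat U-U|+|r-1|+|\hat V-V|\big). \tag{4.5}
$$

*Conclusion.* Insert (4.2), (4.3) and (4.5) into (4.1), applying Jensen's inequality to the average in (4.3). This gives

$$
E\|\hat f_X-f\|_2^2\le\text{const.}\,\Big(K^{-\beta}+b^4+\Lambda^2\big(N^2m^{2N}n^{-1}+\sigma^{2N}\big)\Big).
$$

Here $Nm^N=n^{C_{\bar K}\log m+o(1)}$ and $\sigma^N=n^{-C_{\bar K}\log(1/\sigma)+o(1)}$. By (3.1), the term containing $\Lambda^2$ is $O(n^{-\delta})$ for some $\delta>0$, and $b^4=O((\log n)^{-\beta})$. The risk is therefore $O(K^{-\beta})$, as claimed. $\square$

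*Proof of Theorem 3.2.* Following MSW, we enlarge a high-frequency oscillation of the target and compensate by damping the Fourier transform of the error. Let $\omega\ge4$ be a large frequency, to be chosen at the end. The constants below do not depend on it.

*The targets.* Let $w$ be the normal density proportional to $e^{-2C_2x^2}$, and put

$$
\eta(x)=w(x)\big(\cos(\omega x)-w^{ft}(\omega)\big),\qquad f_\theta=w+\theta\omega^{-\beta}\eta,\qquad\theta=1,2.
$$

The function $\eta$ is even, has integral zero and satisfies $|\eta|\le2w$. So each $f_\theta$ is a density with mean zero. For $j\le\beta$, Leibniz's rule gives $|\eta^{(j)}(x)|\le\text{const.}\,\omega^je^{-C_2x^2}$, with a constant depending only on $\beta$ and $C_2$. Hence $f_\theta\in\mathcal F$ when $C_1$ is large enough. Also $\|\eta\|_2^2\to\|w\|_2^2/2$ as $\omega\to\infty$, so

$$
\|f_1-f_2\|_2^2\ge\text{const.}\,\omega^{-2\beta}. \tag{4.6}
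$$

*The errors.* With $\tau=\sigma\omega/2$, put

$$
\chi_\theta(t)=\max\Big\{1-\frac{|t|}{\tau},\ \frac1{2\theta}\Big(1+\frac{|t|}{\tau}\Big)^{-\alpha}\Big\}.
$$

This function is even, continuous and convex on $[0,\infty)$, equals one at zero, and tends to zero at infinity. By Pólya's criterion (Lukacs, 1970, Theorem 4.3.1), every such function is the characteristic function of a density.

For large $\omega$, the Lipschitz constant of $\chi_\theta$ is at most $\min\{1,T_1\}$, and

- $\chi_\theta(t)\ge1-1/\tau\ge C$ for $|t|\le1$;
- $\chi_\theta(t)\ge1/2$ for $1\le|t|\le\tau/2$;
- $\chi_\theta(t)\ge\frac14(3|t|/\tau)^{-\alpha}\ge|t|^{-\alpha}$ for $|t|\ge\tau/2$.

Thus both error densities belong to $\mathcal G'$. By construction, $\chi_1=\chi_2$ for $|t|\le\tau/2$ and $\chi_1=2\chi_2$ for $|t|\ge\tau$.

*The observations.* For $s\in\{1,\sigma\}$, let $d_s$ be the difference between the densities of $X_1+s\varepsilon_1$ under $(f_1,\chi_1)$ and $(f_2,\chi_2)$. Then

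$$
d_s^{ft}(t)=w^{ft}(t)\,(\chi_1-\chi_2)(st)+\omega^{-\beta}\eta^{ft}(t)\,(\chi_1-2\chi_2)(st),
$$

where $\eta^{ft}(t)=\frac12w^{ft}(t-\omega)+\frac12w^{ft}(t+\omega)-w^{ft}(\omega)w^{ft}(t)$. The first summand of $d_s^{ft}$ vanishes for $|t|\le\sigma\omega/4$, and the second vanishes for $|t|\ge\omega/2$. Every nonzero term therefore contains the Gaussian $w^{ft}$ at an argument of modulus at least $\sigma\omega/4$.

Since the $\chi_\theta$ and their weak derivatives are bounded by one, both $d_s^{ft}$ and its weak derivative have $L_2$-norm at most $\text{const.}\,e^{-c\omega^2}$ for some $c>0$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$
\|d_s\|_1^2\le\pi\int(1+x^2)\,d_s(x)^2\,dx=\tfrac12\big(\|d_s^{ft}\|_2^2+\|(d_s^{ft})'\|_2^2\big)\le\text{const.}\,e^{-2c\omega^2}.
$$

Choose $\omega^2=(2/c)\log n$. The two joint densities $h_1,h_2$ of the data then satisfy $\|h_1-h_2\|_1\le n(\|d_1\|_1+\|d_\sigma\|_1)\to0$, so $\int\min\{h_1,h_2\}\to1$. Every estimator satisfies $\|\tilde f-f_1\|_2^2+\|\tilde f-f_2\|_2^2\ge\frac12\|f_1-f_2\|_2^2$. Integrating against $\min\{h_1,h_2\}$ and using (4.6), we conclude that

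$$
\max_{\theta=1,2}E_\theta\|\tilde f-f_\theta\|_2^2\ge\frac14\|f_1-f_2\|_2^2\int\min\{h_1,h_2\}\ge\text{const.}\,(\log n)^{-\beta}.\qquad\square
$$
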